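# On the number of steps of true descent on nonconvex piecewise linear functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the true descent algorithm of Griewank, Walther, Fiege, and Bosse, a bundle type method for minimizing a continuous piecewise linear function on $\mathbb R^n$ plus a proximal term with weight $q\ge0$. Its finite convergence was established for convex objectives. We show that convexity is not needed. In exact arithmetic, and for every choice of bundles, the algorithm stops at a Clarke stationary point or finds a ray on which the objective is unbounded below. If the line-search proceeds to the next kink, with multiplier at most $1/q$, it takes at most $(2M+1)^n$ steps. Here $M$ counts the sets of at most $n+1$ affine pieces that are active at a common point. A similar bound, which also involves the number of signature polyhedra, holds if the line-search stops at every change of signature. For each fixed $n$ and $q$ we construct objectives that force $\Omega(M^n)$ steps, so the first bound has the optimal order. For convex objectives it drops to $M$.

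**Keywords**

Bundle methods, Piecewise linearity, Abs-normal form, Nonconvex optimization, Finite termination, Hyperplane arrangements

## 1 Motivation, earlier work, and notation

Successive piecewise linearization reduces the minimization of a piecewise smooth function to subproblems of the form

$$\min_{x\in\mathbb R^n}\ \hat f(x)\equiv f(x)+\tfrac q2\|x\|^2,\qquad q\ge0, \tag{1}$$

where $f$ is continuous and piecewise linear (PL) and the proximal center has been moved to the origin. These subproblems are in general nonconvex.

Griewank, Walther, Fiege, and Bosse [6] proposed the *true descent algorithm* for (1). It computes a descent direction from a subset of the active gradients and follows it to the next kink. Their main result [6, Theorem 5.7] gives finite convergence when $\hat f$ is convex and bounded below. They point out that the algorithm is also defined without convexity, and they leave its convergence in that case open.

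### What changes without convexity

Consider $q=0$ and

$$f(u,v)=\max\{-10,\ -\tfrac32u-1,\ \min\{-u,\,-2u-v\}\}.$$

From $(-1,0)$ the algorithm moves in the direction $(1,0)$ to the origin. There its bundle contains the gradients $(-1,0)$ and $(-2,-1)$, whose shortest convex combination is $(-1,0)$. It therefore keeps its direction and crosses a region where the gradient is $(-2,-1)$. At $(2,0)$ the direction becomes $(\tfrac32,0)$, and the run ends at $(6,0)$.

Two properties of the convex case are lost in this example. The norms of the directions are not decreasing, and the path does not solve the differential inclusion $-\dot x\in\partial\hat f(x)$. Hence statements about the solutions of this inclusion do not decide whether the algorithm terminates.

### Earlier results

For convex $f$ and $q=0$, finite convergence of the steepest descent trajectory is due to Hiriart-Urruty and Lemaréchal [8, Chap. VIII]. For nonconvex $f$, finite termination has since been obtained with other iterations. Fiege, Walther, and Griewank [4] replace the line-search by a quadratic program over a whole polyhedron. The active signature method [5] and its constrained version [10] use an active set strategy and reach local minimizers under a linear independence qualification. Hinz and van de Geer [7] use simplex type pivots on regular ReLU networks. We leave the algorithm of [6] unchanged and assume no regularity.

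The closest quantitative result known to us comes from computational geometry. A steepest descent path on a triangulated terrain over the plane has worst-case complexity quadratic in the number of triangles [1, 2]. Our lower bound extends to all dimensions the planar idea of leading a path repeatedly across the same family of kinks.

### Content and organization

Section 2 states the algorithm. In Section 3 we attach to each step one of finitely many affine functions. We show that the iterates, lifted to the graph of $f$, never return to a face of the resulting hyperplane arrangement after leaving it. Section 4 derives the main result, Theorem 4.2. It gives termination for all PL functions, with a bound that is independent of $q$, of the starting point, and of the size of the coefficients. That section also treats the convex case and local minimizers. In Section 5 we prove the lower bound, Theorem 5.5, and Section 6 concludes.

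### Notation and background

The norm $\|\cdot\|$ is Euclidean. A PL function is a continuous selection of finitely many affine functions. We use the following standard facts, see [11].

A *piece* of $f$ is an affine function $f_i(x)=\beta_i+g_i^\top x$ that agrees with $f$ on a nonempty open set. It is *active* at $x$ if $x$ lies in the closure of the interior of $\{f=f_i\}$. Let $I(x)$, or $I_f(x)$, be the set of pieces active at $x$. Near $x$ the function $f$ is a selection from $I(x)$, and $I(x')\subset I(x)$ for $x'$ near $x$. The limiting gradients and the Clarke generalized gradient are

$$\partial^Lf(x)=\{g_i: f_i\in I(x)\},\qquad \partial f(x)=\operatorname{conv}\partial^Lf(x).$$

A point is *stationary* for $\hat f$ if $0\in\partial f(x)+qx$.

A *cluster* is a nonempty set of at most $n+1$ pieces that is contained in some $I(x)$. We denote the number of clusters by $M$. It depends only on $f$, not on its representation. If $f$ has $m$ pieces, then

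$$m\le M\le\sum_{i=1}^{n+1}\binom mi .$$

An abs-normal form of $f$ with $s$ switching variables defines a signature $\sigma(x)\in\{-1,0,1\}^s$. The sets $P_\sigma=\{x:\sigma(x)=\sigma\}$ are relatively open convex polyhedra that partition $\mathbb R^n$, and $f$ is affine on each of them [6, Sect. 4]. We denote the number of nonempty $P_\sigma$ by $N$, so that $m\le N\le3^s$.

## 2 The true descent algorithm

The gray-box interface of [6] returns for $d\ne0$ a directionally active gradient, that is, a vector $g(x;d)\in\partial^Lf(x)$ with $g(x;d)^\top d=f'(x;d)$. Directions are computed as in [6, Algorithm 5.2], with the sign convention of [6, Lemma 5.1(i)].

**Algorithm 2.1** (Step computation).

> **ComputeStep**$(x,q,G)$  // *requires* $\emptyset\ne G\subset\partial^Lf(x)$
>
> 1. Let $p$ be the point of $\operatorname{conv}G$ closest to $-qx$, and set $d=-(p+qx)$.
> 2. If $d=0$, return $d$.
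> 3. Set $g=g(x;d)$. If $(g+qx)^\top d\le-\|d\|^2$, return $d$.
> 4. Add $g$ to $G$ and go to 1.

Every $g\in G$ passes the test in line 3, because $p$ is a projection. Hence each failed test enlarges $G$, and there are at most $|I(x)|$ rounds.

The critical multiplier $\hat\tau(x,d)\in(0,\infty]$ is described in [6] in two ways, in Section 2 and in Algorithm 5.5. We cover both.

- **Kink rule:** $\hat\tau=\sup\{\tau: f\text{ is affine on }[x,x+\tau d]\}$.
- **Signature rule:** $\hat\tau=\sup\{\tau:\sigma(x+td)\text{ is constant for }0<t<\tau\}$.

As in [6, Theorem 5.4(iii)], the multiplier is limited to $1/q$, where $1/0=\infty$.

**Algorithm 2.2** (True descent).

> **PLmin**$(x_0,q)$. For $k=0,1,\dots$
>
> 1. Choose $\emptyset\ne G\subset\partial^Lf(x_k)$ and set $d_k=$ **ComputeStep**$(x_k,q,G)$.
> 2. If $d_k=0$, stop.
> 3. Set $\tau_k=\min\{\hat\tau(x_k,d_k),1/q\}$. If $\tau_k=\infty$, stop.
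> 4. Set $x_{k+1}=x_k+\tau_kd_k$.

A *step* is one execution of line 4. Algorithm 5.6 of [6] forms $G$ from a new directionally active gradient and stored gradients that are still active. We allow any choice. All computations are assumed exact.

A stop in line 2 occurs at a stationary point. A stop in line 3 requires $q=0$, and then $f$ tends to $-\infty$ along the ray.

Let $p_k\in\partial f(x_k)$ be the vector with $d_k=-(p_k+qx_k)$. The test in Algorithm 2.1 says that $f'(x_k;d_k)\le p_k^\top d_k$. Under both rules $f$ is affine along the step, so

$$f(x_{k+1})\le f(x_k)+\tau_k\,p_k^\top d_k. \tag{2}$$

Adding the proximal term gives

$$\hat f(x_{k+1})\le\hat f(x_k)-\tau_k\left(1-\tfrac12q\tau_k\right)\|d_k\|^2<\hat f(x_k). \tag{3}$$

In particular, the iterates are pairwise distinct.

## 3 Affine models and the no-return property

Let $x$ be any point, let $\emptyset\ne G\subset\partial^Lf(x)$, and let $p$ be the point of $\operatorname{conv}G$ closest to $-qx$. We call the affine function with gradient $p$ that agrees with $f$ at $x$ a *model*. This is the aggregate linearization of bundle methods [9]. Let $\mathcal L$ be the set of all models. The model of step $k$ is

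$$\ell_k(x)=f(x_k)+p_k^\top(x-x_k).$$

For $q>0$ there are infinitely many possible directions. The number of models is nevertheless finite. The proof uses minimal supporting sets, as in Wolfe's nearest point method [12].

**Lemma 3.1** (Finitely many models). *Every model is a convex combination of pieces, and $|\mathcal L|\le M$.*

*Proof.* Let $\ell$ arise from $x$, $G$, and $p$. Choose a minimal set $S\subset I(x)$ of pieces with gradients in $G$ such that $p=\sum_{f_i\in S}\lambda_ig_i$ is a convex combination. By minimality these gradients are affinely independent and all $\lambda_i$ are positive. Thus $S$ is a cluster, and $\ell=\sum\lambda_if_i$.

Since $p$ lies in the relative interior of the simplex spanned by these gradients, the projection property gives $(g_i-g_j)^\top(p+qx)=0$ for $f_i,f_j\in S$. From $f_i(x)=f_j(x)$ we have $(g_i-g_j)^\top x=\beta_j-\beta_i$. Therefore

$$(g_i-g_j)^\top p=q(\beta_i-\beta_j)\qquad\text{for }f_i,f_j\in S.$$

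These equations do not involve $x$, and they have at most one solution $p$ in the affine hull of the gradients. So $S$ determines $p$, the weights $\lambda_i$, and hence $\ell$. □

We compare models by their *level*

$$\mu(\ell)\equiv\tfrac12\|\nabla\ell\|^2-q\,\ell(0).$$

**Lemma 3.2** (Gap inequality). *Fix $\ell\in\mathcal L$ and put $\Delta_k=f(x_k)-\ell(x_k)$. Then every step satisfies*

$$\Delta_{k+1}\le(1-q\tau_k)\Delta_k-\tau_kc_k,\qquad c_k\equiv\mu(\ell_k)-\mu(\ell)+\tfrac12\|p_k-\nabla\ell\|^2. \tag{4}$$

*Proof.* Let $u=p_k-\nabla\ell$. By (2),

$$\Delta_{k+1}\le\Delta_k+\tau_ku^\top d_k=\Delta_k-\tau_k\,(u^\top p_k+q\,u^\top x_k).$$

We have $u^\top p_k=\tfrac12(\|p_k\|^2-\|\nabla\ell\|^2+\|u\|^2)$. Since $\ell_k(x_k)=f(x_k)$, we also have $u^\top x_k=\Delta_k-\ell_k(0)+\ell(0)$. Hence $u^\top p_k+q\,u^\top x_k=c_k+q\Delta_k$. □

Define the lifted iterates and the *pattern* of a point by

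$$X_k\equiv(x_k,f(x_k))\in\mathbb R^{n+1},\qquad \pi(x)\equiv\big(\operatorname{sign}(f(x)-\ell(x))\big)_{\ell\in\mathcal L}.$$

The pattern $\pi(x_k)$ identifies the face containing $X_k$ in the arrangement formed by the graphs of the models. A single component may change back and forth during a run. However, on any stretch of the run, (4) controls the component that belongs to the lowest model used there.

**Proposition 3.3** (No return). *If $k<l$ and $\pi(x_k)=\pi(x_l)$, then $\ell_k=\dots=\ell_{l-1}$ and the points $X_k,\dots,X_l$ lie on one line.*

*Proof.* Choose $j\in\{k,\dots,l-1\}$ with $\mu(\ell_j)$ minimal, and apply Lemma 3.2 with $\ell=\ell_j$. Then $\Delta_j=0$, and $c_i\ge0$ for $k\le i<l$. For these $i$ we claim

$$\Delta_i\le0\ \Rightarrow\ \Delta_{i+1}\le0,\qquad\qquad \Delta_i<0\ \Rightarrow\ \Delta_{i+1}<0. \tag{5}$$

Both implications follow directly from (4), except for the second one when $q\tau_i=1$. In that case $q>0$. The equality $c_i=0$ would give $p_i=\nabla\ell$ and $\mu(\ell_i)=\mu(\ell)$, hence $\ell_i=\ell$ and $\Delta_i=0$. So $\Delta_i<0$ forces $c_i>0$, and (4) gives $\Delta_{i+1}<0$.

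From $\Delta_j=0$ and (5) we obtain $\Delta_k\ge0\ge\Delta_l$. These two numbers have the same sign by assumption, so both vanish. By (5) all of $\Delta_k,\dots,\Delta_l$ vanish. Now (4) yields $c_i=0$ and thus $p_i=\nabla\ell$. Together with $\Delta_i=0$ this means $\ell_i=\ell$ for $k\le i<l$.

It follows that $d_{i+1}=(1-q\tau_i)d_i$ for $k\le i<l-1$, so $x_k,\dots,x_l$ are collinear. Since $f$ equals the affine function $\ell$ at these points, their lifts are collinear too. □

## 4 Termination for general PL functions with proximal term

A step that is shortened by the line-search ends on one of finitely many affine subspaces, and it reaches that subspace from outside.

**Lemma 4.1** (Walls). *There is a family $\mathcal W$ of affine subspaces of $\mathbb R^{n+1}$, each of dimension at most $n-1$, with the following property. If $\tau_k<1/q$, then some $W\in\mathcal W$ contains $X_{k+1}$ but not $X_k$. One can take $|\mathcal W|\le M$ for the kink rule and $|\mathcal W|\le N$ for the signature rule.*

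*Proof.* For the kink rule, take the sets $\{(x,y):y=f_i(x)=f_j(x)\}$ for all clusters $\{f_i,f_j\}$ with $g_i\ne g_j$. If $\tau_k<1/q$, the function $t\mapsto f(x_k+td_k)$ has different one-sided slopes at $\tau_k$. Just before and just after $\tau_k$ it is given by pieces $f_i,f_j\in I(x_{k+1})$. Their difference vanishes at $x_{k+1}$ and is not constant along the line. Hence it does not vanish at $x_k$.

For the signature rule, take the affine hulls of the graphs of $f$ over the nonempty $P_\sigma$ of dimension less than $n$. Let $\tau_k<1/q$ and $x_{k+1}\in P_\sigma$. If $x_k$ belonged to $\operatorname{aff}P_\sigma$, so would the whole line of the step. As $P_\sigma$ is relatively open, the signature would be constant on this line near $x_{k+1}$, contrary to $\tau_k=\hat\tau$. Thus $x_k\notin\operatorname{aff}P_\sigma$, which also shows $\dim P_\sigma<n$. □

We also need the standard count of faces in an arrangement, see [3]. Let $\Phi_d(M)$ be the largest number of sign vectors that $M$ affine functions take on an affine space of dimension $d$. Then

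$$\Phi_d(M)\le(2M+1)^d. \tag{6}$$

Indeed, the first $M-1$ functions define convex regions of constant sign vector. A nonconstant last function splits such a region only if the region meets its zero set, and then into at most three parts. So $\Phi_d(M)\le\Phi_d(M-1)+2\Phi_{d-1}(M-1)$, and (6) follows by induction from $\Phi_0(M)=\Phi_d(0)=1$.

**Theorem 4.2** (Termination without convexity). *Let $f:\mathbb R^n\to\mathbb R$ be PL and $q\ge0$. For every starting point and every choice of bundles, the number of steps of Algorithm 2.2 is at most*

*(i) $M+M(2M+1)^{n-1}\le(2M+1)^n$ under the kink rule,*

*(ii) $M+N(2M+1)^{n-1}$ under the signature rule.*

*The algorithm stops at a stationary point of $\hat f$ or with a ray along which $\hat f\to-\infty$. The latter is possible only for $q=0$.*

*Proof.* A step with $\tau_k=1/q<\infty$ ends at the point $-p_k/q$, which is determined by its model. The iterates are distinct by (3), so Lemma 3.1 allows at most $M$ such steps.

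Label every other step by a wall from Lemma 4.1 together with the pattern of its endpoint. Suppose that the steps ending at $x_k$ and $x_l$, with $k<l$, have the same wall $W$ and the same pattern. By Proposition 3.3, $X_{l-1}$ lies on the line through the distinct points $X_k,X_l\in W$. Hence $X_{l-1}\in W$, which contradicts the choice of the wall for the step ending at $x_l$. So all labels are different.

The patterns that occur with a given wall $W$ are sign vectors of the affine functions $(x,y)\mapsto y-\ell(x)$, $\ell\in\mathcal L$, restricted to $W$. By (6) there are at most $(2M+1)^{n-1}$ of them. The number of steps is therefore at most $M+|\mathcal W|(2M+1)^{n-1}$. The two ways of stopping were identified in Section 2. □

For fixed $n$ both bounds are polynomial in $N$. In general they are at most $2^{O(n^2s)}$ for $s\ge1$.

Stationary points of a convex function are minimizers, so Theorem 4.2 contains the finite convergence result of [6]. Recall that $\hat f$ is convex if and only if $f$ is [6, Lemma 5.1(iii)]. In this case the gap inequality gives a linear bound. For $q=0$ the argument reduces to the classical decrease of $\|d_k\|$ [8].

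**Proposition 4.3** (The convex case). *If $f$ is convex, Algorithm 2.2 takes at most $M$ steps under the kink rule and at most $N$ steps under the signature rule.*

*Proof.* All pieces, and hence all models, are minorants of $f$. Say that a model *touches* at $x$ if it equals $f$ there. If $\ell$ touches at $x_k$, then (4) and $\Delta_{k+1}\ge0$ give

$$\mu(\ell_k)\le\mu(\ell)-\tfrac12\|p_k-\nabla\ell\|^2 .$$

Thus $\ell_k$ is the unique model of least level that touches at $x_k$. By (2), $\ell_k$ also touches at $x_{k+1}$. For two consecutive steps we therefore have $\mu(\ell_{k+1})<\mu(\ell_k)$ or $\ell_{k+1}=\ell_k$.

In the second case $0\ne d_{k+1}=(1-q\tau_k)d_k$. So $\tau_k<1/q$, the two steps have the same direction, and $f=\ell_k$ along both. The kink rule excludes this. Under that rule no model is used twice, which gives the first bound.

For the signature rule, suppose that steps $k<l$ start in the same $P_\sigma$. For each model $\ell$, the function $f-\ell$ is affine and nonnegative on the relatively open set $P_\sigma$. It vanishes there either everywhere or nowhere. So the same models touch at $x_k$ and $x_l$. This gives $\ell_k=\ell_l$, and then all models in between coincide as well.

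Hence $\tau_k<1/q$, and $x_k,\dots,x_l$ lie in this order on a line. The segment $[x_k,x_l]$ and a slight prolongation of it belong to $P_\sigma$. This contradicts $\tau_k=\hat\tau(x_k,d_k)$. □

Because the bundles are arbitrary, Theorem 4.2 also covers restarts at stationary points that are not local minimizers.

**Corollary 4.4** (Local minimizers). *If $x$ is not a local minimizer of $\hat f$, there is a bundle for which Algorithm 2.1 returns $d\ne0$. Suppose that such a bundle is supplied whenever Algorithm 2.2 would otherwise stop in line 2 at such a point. Then it ends at a local minimizer, or with an unbounded ray, within the bounds of Theorem 4.2.*

*Proof.* The function $h(e)=f'(x;e)+qx^\top e$ is PL and positively homogeneous. For small $e$ we have $\hat f(x+e)=\hat f(x)+h(e)+\frac q2\|e\|^2$, so $h$ takes a negative value. Let $d$ minimize $h(e)+\frac12\|e\|^2$. Then $d\ne0$, and homogeneity gives $h(d)=-\|d\|^2$.

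For small $\varepsilon>0$ put $G=\partial^Lf(x+\varepsilon d)\subset\partial^Lf(x)$. Fermat's rule gives $-d\in\partial h(d)=\operatorname{conv}G+qx$. Each $g\in G$ belongs to a piece that is active at both $x$ and $x+\varepsilon d$, so $(g+qx)^\top d=h(d)=-\|d\|^2$. Hence $-d$ is the shortest vector in $\operatorname{conv}G+qx$, and Algorithm 2.1 returns $d$ in its first round. □

The corollary bounds only the number of steps. Finding such a bundle is a hard combinatorial problem in general [6, Sect. 3].

## 5 Objectives that require many steps

We now show that the exponent $n$ in Theorem 4.2(i) cannot be lowered. The construction adds one variable at a time. The new variable forces the algorithm to repeat its previous run $K$ times, and each return to the start costs only a bounded number of clusters.

Until the proof of Theorem 5.5 we take $q=0$. An *admissible step* of $f$ is a segment from $x$ to $x-\tau p$ on which $f$ is affine, where

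$$\tau>0,\qquad 0\ne p\in\partial f(x),\qquad f(x-\tau p)\le f(x)-\tau\|p\|^2 .$$

A *chain* is a finite sequence of consecutive admissible steps. By (2), all steps of Algorithm 2.2 are admissible. Initial parts of admissible steps are admissible as well. If $f$ is convex near $x$, admissibility gives $g^\top p\ge\|p\|^2$ for all $g\in\partial f(x)$. In that case $p$ must be the shortest element of $\partial f(x)$.

Let $\nu(f)$ be the number of sets of pieces that are contained in some $I(x)$, counting sets of any size and the empty set. Then $M\le\nu(f)$. For an affine function $h$ we have $I_{\max\{f,h\}}(x)\subset I_f(x)\cup\{h\}$, so

$$\nu(\max\{f,h\})\le2\nu(f). \tag{7}$$

**Definition 5.1** (Course). A *course of length $T$* in $\mathbb R^n$ consists of a PL function $f$, a compact set $\Gamma$, and distinct points $a,b\in\Gamma$ with the following properties.

(i) The point $b$ is a global minimizer of $f$ and the only stationary point in $\Gamma$. Moreover, $f\le f(a)$ on $\Gamma$.

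(ii) Every admissible step that starts in $\Gamma$ is contained in $\Gamma$. Every chain from $a$ to $b$ has at least $T$ steps.

(iii) The function $f$ is affine near $a$ and convex near $b$, with $|I(b)|\le n+1$. Some segment $[b,b']$ with $b'\ne b$ meets $\Gamma$ only in $b$. If $n=1$, then $a<b$ and $\Gamma=[a,b]$.

The next two lemmas allow us to lead admissible steps along a prescribed arc.

**Lemma 5.2** (Patching). *Let $\gamma\subset\mathbb R^d$ be a polygonal arc with at most $r$ edges, and let $U$ be an open neighborhood of $\gamma$. Let $F$ be PL on $\mathbb R^d$ and $\varphi$ continuous on $U$. Assume that on $U$ each of them is a selection of at most $r$ affine functions. Then there is a PL function $\tilde F$ such that*

*(i) $\tilde F=\varphi$ near $\gamma$,*

*(ii) $\tilde F=F$ outside a compact subset of $U$ and wherever $\varphi=F$,*

*(iii) $\nu(\tilde F)\le\nu(F)+c(d,r)$, where the constant depends only on $d$ and $r$.*

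*Proof.* Put $\rho(z)=\Lambda\max\{0,\varepsilon-\operatorname{dist}_\infty(z,\gamma)\}$. Choose $\varepsilon>0$ so small that the support of $\rho$ lies in $U$. Then choose $\Lambda$ with $\Lambda\varepsilon>\max_\gamma|\varphi-F|$. Define

$$\tilde F=F+\max\{-\rho,\min\{\rho,\varphi-F\}\}$$

on $U$, and $\tilde F=F$ elsewhere. This function is continuous and satisfies (i) and (ii).

For an edge $[u,v]$ one has

$$\operatorname{dist}_\infty(z,[u,v])=\max_{\|w\|_1\le1}\big(w^\top z-\max\{w^\top u,w^\top v\}\big).$$

The hyperplane $w^\top(u-v)=0$ cuts the $\ell_1$-ball into two polytopes, and the maximum is attained at one of their vertices. So $\rho$ is a selection of a number of affine functions that is bounded in terms of $d$ and $r$.

On $U$ the function $\tilde F$ selects among $\varphi$ and $F\pm\rho$. It is thus a selection from a set $\mathcal D$ of affine functions whose size is bounded in the same way. We have $I_{\tilde F}(z)\subset\mathcal D$ for $z\in U$, and $I_{\tilde F}(z)=I_F(z)$ otherwise. Hence $\nu(\tilde F)\le\nu(F)+2^{|\mathcal D|}$. □

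**Lemma 5.3** (Guiding function). *Let $\gamma$ be a simple polygonal arc with vertices $w_0,\dots,w_r$, $r\ge2$, whose unit edge directions $e_1,\dots,e_r$ satisfy $e_j^\top e_{j+1}>0$. Let $F$ be PL with $F(w_0)>F(w_r)$. Assume that $F$ is convex near $w_0$, with $g^\top e_1=-1$ for all $g\in\partial F(w_0)$. Assume also that $F$ is affine near $w_r$, with gradient a negative multiple of $e_r$.*

*Then on a neighborhood of $\gamma$ there is a continuous selection $\varphi$ of at most $|I_F(w_0)|+r+2$ affine functions with the following properties.*

*(i) We have $\varphi=F$ near $w_r$ and near each point $w_0-te_1$ with small $t>0$. The function $t\mapsto\varphi(w_0+te_1)$ has a kink at $0$.*

*(ii) The function $\varphi$ decreases strictly along $\gamma$ and has no stationary point on $\gamma$.*

*(iii) Consider any PL function that equals $\varphi$ near $\gamma$. An admissible step starting in $\gamma\setminus\{w_r\}$ either stays in $\gamma$ or runs along the last edge and beyond $w_r$. In the second case, its part after $w_r$ is an admissible step from $w_r$.*

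*Proof.* Take $0<\alpha_1<1$ and set $\alpha_{j+1}=\frac12\alpha_j\,e_j^\top e_{j+1}$. Let $h_j$ be the affine functions with gradients $-\alpha_je_j$ that satisfy $h_1(w_0)=F(w_0)$ and $h_{j+1}(w_j)=h_j(w_j)$. For small $\alpha_1$ we have $h_r(w_{r-1})>F(w_r)$.

Both $h_r$ and the affine function that represents $F$ near $w_r$ are decreasing functions of $e_r^\top z$. Hence there is a strictly decreasing PL function $\psi$ with at most three pieces such that $\psi(e_r^\top z)$ equals $h_r(z)$ near $w_{r-1}$ and $F(z)$ near $w_r$. Define

$$\varphi(z)=\begin{cases}\max\{F(z),h_1(z)\}&\text{near }w_0,\\ h_j(z)&\text{near interior points of edge }j<r,\\ \max\{h_j(z),h_{j+1}(z)\}&\text{near }w_j,\ 0<j<r,\\ \psi(e_r^\top z)&\text{near the remaining points of edge }r.\end{cases}$$

We check that these definitions are compatible. On the line through the first edge, near $w_0$, the slopes of $F$ and $h_1$ are $-1$ and $-\alpha_1$. So $F>h_1$ just before $w_0$, and $h_1>F$ just after it. This also proves (i). At $w_j$ with $0<j<r$ we have

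$$\alpha_j>\alpha_{j+1}\,e_j^\top e_{j+1}\qquad\text{and}\qquad\alpha_j\,e_j^\top e_{j+1}>\alpha_{j+1}. \tag{8}$$

Therefore $h_j>h_{j+1}$ inside the incoming edge, and $h_{j+1}>h_j$ inside the outgoing edge. The definitions thus fit together on a sufficiently thin neighborhood of the simple arc $\gamma$.

Near each $w_j$ with $j<r$, the function $\varphi$ is convex, and the shortest element of $\partial\varphi(w_j)$ is $-\alpha_{j+1}e_{j+1}$. For $j>0$ this follows from (8). For $j=0$ it follows from $g^\top(-\alpha_1e_1)=\alpha_1>\alpha_1^2$ for all $g\in\partial F(w_0)$. At every other point of $\gamma$, all generalized gradients are negative multiples of the edge direction.

This proves (ii) and shows that admissible steps move forward along the current edge. By the first inequality in (8), they meet a kink at each of $w_1,\dots,w_{r-1}$ and cannot pass it. Beyond $w_r$ a step points along $-\nabla F(w_r)$, which gives (iii). □

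**Proposition 5.4** (Adding a variable). *Let $(f,\Gamma,a,b)$ be a course of length $T$ in $\mathbb R^n$, and let $K\ge2$. Then there is a course $(f^+,\Gamma^+,a^+,b^+)$ of length $KT$ in $\mathbb R^{n+1}$ with*

$$\nu(f^+)\le4\nu(f)+\kappa_nK,$$

*where $\kappa_n$ depends only on $n$.*

*Proof.* **The $K$ passes.** Put $D=f(a)-f(b)$. This is positive because $a$ is not stationary. Since $\partial f$ takes only finitely many values, there is $\delta>0$ with $\|p\|\ge\delta$ for all $p\in\partial f(x)$ and $x\in\Gamma\setminus\{b\}$. Define

$$y_1=0,\qquad y_k'=y_k+D/\delta^2+1,\qquad y_{k+1}=y_k'+D+2 .$$

For $1\le k\le K$ set $a_k=(a,y_k)$, $b_k=(b,y_k')$, and

$$Q_k=\{(x,y):x\in\Gamma,\ 0\le y-y_k\le(f(a)-f(x))/\delta^2\},\qquad R_k=Q_k\cup(\{b\}\times[y_k,y_k']).$$

The sets $R_k$ are compact and pairwise disjoint. Near $b_k$, the set $R_k$ is a vertical segment that ends at $b_k$. Let

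$$F(x,y)=\max\{f(x)-y,\,-Y\}\qquad\text{with }Y>y_K'-f(b).$$

Then $F(x,y)=f(x)-y$ near every $R_k$, and $\nu(F)\le2\nu(f)$ by (7).

**The return arcs.** Let $g=\nabla f(a)\ne0$. Choose $1>t_1>\dots>t_{K-1}>0$ and put

$$A_k=a+t_kg,\qquad B_k=b+t_k(b'-b).$$

We take $t_1$ so small that $[a,A_1]$ and $[b,B_1]$ are disjoint, that $f$ is affine near the first segment, and that $f$ is a selection from $I(b)$ near the second. The first segment meets $\Gamma$ only in $a$, because $f>f(a)$ on the rest of it. The second meets $\Gamma$ only in $b$.

Join $B_k$ to $A_k$ in $\mathbb R^n$ by a simple path with at most two edges that avoids $A_j$ and $B_j$ for all $j<k$. For $n\ge2$ a generic intermediate vertex achieves this. For $n=1$ the direct segment does, since $A_j<A_k<B_k<B_j$. Choose heights $Z_1>\dots>Z_{K-1}>y_K'$ so large that $F=-Y$ near the $k$-th path placed at height $Z_k$.

For $k<K$ let $\gamma_k$ be the arc

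$$b_k\to(b,y_k'+1)\to(B_k,y_k'+1)\to(B_k,Z_k)\to\cdots\to(A_k,Z_k)\to(A_k,y_{k+1}-t_k)\to a_{k+1},$$

where the dots stand for the chosen path at height $Z_k$. Each arc is simple and meets $R_1\cup\dots\cup R_K$ only in its endpoints.

The arcs are also pairwise disjoint. Apart from the long vertical edges over $A_j$ and $B_j$, edges of different arcs lie at different heights. So it suffices to compare $\gamma_k$ with those two edges of $\gamma_j$. For $j<k$, the projection of $\gamma_k$ to $\mathbb R^n$ avoids $A_j$ and $B_j$. For $j>k$, the two edges lie strictly between the heights $y_{k+1}$ and $Z_k$, where $\gamma_k$ runs only over $A_k$ and $B_k$.

Now cut off each corner symmetrically by a very short edge. This halves the turning angle, so consecutive directions have a positive inner product. The intersection properties are preserved, and each $\gamma_k$ has at most 13 edges. Near $\gamma_k$, the function $F$ is a selection of at most $n+3$ affine functions: one from $a$, at most $n+1$ from $b$, and the constant $-Y$.

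**The new function.** Lemma 5.3 applies to $F$ and $\gamma_k$. Indeed, $F(b_k)-F(a_{k+1})=2$, the function $F$ is convex near $b_k$, and the first direction is $(0,1)$. The last direction is a positive multiple of $(-g,1)=-\nabla F(a_{k+1})$.

Insert the guiding functions by Lemma 5.2. We use pairwise disjoint neighborhoods of the arcs, so thin that they meet the sets $R_j$ only very close to the endpoints. By Lemma 5.3(i), the resulting function $\tilde F$ equals $F$ near every point of $R_1\cup\dots\cup R_K$ other than $b_1,\dots,b_{K-1}$. Set

$$f^+=\max\{\tilde F,F(b_K)\},\qquad\Gamma^+=\bigcup_{k\le K}R_k\cup\bigcup_{k<K}\gamma_k,\qquad a^+=a_1,\qquad b^+=b_K .$$

The bound on $\nu(f^+)$ follows from (7) and Lemma 5.2(iii).

On $R_k$ we have $F(b_k)\le\tilde F\le F(a_k)$, and the first inequality is strict except at $b_k$. Along $\gamma_k$ the function $\tilde F$ decreases from $F(b_k)$ to $F(a_{k+1})$. Hence $f^+=\tilde F$ near $\Gamma^+\setminus\{b^+\}$, and $f^+\le f^+(a^+)$ on $\Gamma^+$.

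There is no stationary point on the arcs. On $R_k\setminus\{b_k\}$ all generalized gradients have last component $-1$. Since $b^+$ is a global minimizer, Definition 5.1(i) holds. Near $b^+$ we have $f^+=\max\{f(x)-y,F(b_K)\}$, which is convex with at most $n+2$ active pieces. A short vertical segment above $b^+$ meets $\Gamma^+$ only in $b^+$, and $f^+$ is affine near $a^+$. So Definition 5.1(iii) holds as well.

**The admissible steps.** Consider an admissible step of $f^+$ from $(x,y)\in R_k$ with $x\ne b$. Then $(x,y)\in Q_k$, and the step has direction $(-p,1)$ with $0\ne p\in\partial f(x)$. Let $V$ be an open neighborhood of $Q_k$ on which $f^+(x,y)=f(x)-y$.

Any initial part of the step that lies in $V$ projects to an admissible step of $f$. Along it the projection stays in $\Gamma$, the function $f$ decreases at rate at least $\delta^2$, and $y$ increases at rate $1$. This part therefore lies in the compact set $Q_k\subset V$. Consequently the step never leaves $Q_k$, and its whole projection is admissible.

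If $x=b$ and $y<y_k'$, then $f^+$ is convex near $(x,y)$ and its shortest generalized gradient is $(0,-1)$. The step is vertical and cannot pass the kink at $b_k$. Steps that start on an arc are described by Lemma 5.3(iii). No admissible step starts at $b^+$. Thus all admissible steps from $\Gamma^+$ stay in $\Gamma^+$.

The function $f^+$ decreases strictly along a chain. A chain from $a^+$ to $b^+$ must therefore traverse $R_1,\gamma_1,R_2,\dots,R_K$ in this order. If one of its steps passes through $a_k$, split it there. The part from $a_k$ to $b_k$ is then a chain whose nonvertical steps project to a chain from $a$ to $b$. So at least $T$ steps of the original chain end in $R_k\setminus\{a_k\}$. Summing over $k$ proves Definition 5.1(ii) with length $KT$. □

**Theorem 5.5** (Lower bound). *For every $n\ge1$ there is a constant $C_n$ with the following property. For every integer $K\ge2$ and every $q\ge0$ there are a PL function $f:\mathbb R^n\to\mathbb R$, bounded below and with $M\le C_nK$, and a starting point from which Algorithm 2.2 takes at least $K^n$ steps. This holds for every choice of bundles, under the kink rule and under the signature rule of any abs-normal form of $f$.*

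*Proof.* The function $\sum_{i=1}^K\max\{0,i-x\}$, with $a=0$, $b=K$, and $\Gamma=[0,K]$, is a course of length $K$ in $\mathbb R$. It has $\nu=2K+2$. Applying Proposition 5.4 a total of $n-1$ times gives a course $(f,\Gamma,a,b)$ of length $T=K^n$ in $\mathbb R^n$ with $M\le\nu(f)\le C_nK$.

For $q=0$, a run from $a$ is a chain in $\Gamma$. By Theorem 4.2 it ends at a stationary point, which must be $b$. It therefore has at least $T$ steps.

We claim that the same holds for all sufficiently small $q>0$. Otherwise there are $q_j\downarrow0$ and runs $x_0^j=a,\dots,x_L^j$ with a common number $L<T$ of steps and with $-q_jx_L^j\in\partial f(x_L^j)$. We show by induction on $k\le L$ that, along a subsequence, $x_k^j$ converges to a point $\bar x_k\in\Gamma$ that is reached from $a$ by a chain of at most $k$ steps.

This is clear for $k=0$. Assume it for some $k<L$. Since $k<T$, we have $\bar x_k\ne b$. Pass to a subsequence with $p_k^j\to p$ and $\tau_k^j\to\tau\in[0,\infty]$. Then $p\in\partial f(\bar x_k)$, so $p\ne0$, and $d_k^j\to-p$.

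The function $f$ is affine along each step and satisfies (2). Passing to the limit shows that $[\bar x_k,\bar x_k-tp]$ is an admissible step for every $0<t<\tau$. All these steps lie in the compact set $\Gamma$, so $\tau<\infty$. Thus $x_{k+1}^j\to\bar x_k-\tau p$. This point equals $\bar x_k$ or is reached from it by one admissible step, which completes the induction.

Now $\bar x_L\in\Gamma\setminus\{b\}$. On the other hand, $0\in\partial f(\bar x_L)$ because $\partial f$ has a closed graph. This contradicts Definition 5.1(i) and proves the claim.

Finally let $q>0$ be arbitrary. For $\lambda>0$ the runs for $(\lambda f,q)$ have the same iterates as the runs for $(f,q/\lambda)$, and $\lambda f$ has as many clusters as $f$. It suffices to take $\lambda$ large. □

## 6 Conclusion and outlook

In exact arithmetic, the true descent algorithm terminates on every continuous PL function with a proximal term. This requires neither convexity nor a kink qualification nor complete bundles. For fixed $n$ and $q$, Theorems 4.2 and 5.5 show that its worst-case number of steps under the kink rule is $\Theta(M^n)$ on functions with at most $M$ clusters. On convex functions $M$ steps suffice.

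Two quantitative questions remain. In terms of the number $m$ of pieces alone, our results place the worst case under the kink rule between the orders $m^n$ and $m^{n(n+1)}$. Also, we have not bounded the number of signature polyhedra in an abs-normal form of the functions of Section 5. We therefore do not claim that the dependence on $N$ in Theorem 4.2(ii) is optimal.
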